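\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\n}{\mathbf n}
\newcommand{\e}{\mathbf e}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\title[Constant aquatic control]{When does a constant aquatic control stabilize an age-structured mosquito model?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\bf Abstract.} We study the two-stage logistic mosquito model of Bargo and Simpor\'e under a constant aquatic control, in a constant environment and with a fertility independent of the males. Suppose first that ages are unbounded, net mortalities are constant and positive, and the offspring number exceeds one. If the emergence and fertility rates are bounded, nondecreasing, concave functions of the cube of age, we prove that the positive steady state is unique and globally asymptotically stable. The exponent three is sharp. For general mortalities, an exact linear identity for each stage gives a sufficient frequency criterion for global stability. Finally, without adult competition, every aquatic stage at a given density obeys an alternative decided by one explicit number. Either the steady state is locally stable for all fertility schedules, or every flow on a closed manifold is approximated, up to additional phases, on an attracting invariant manifold for some schedule.

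\section{\bf Introduction}
Larvicides, drainage and larvivorous fish act on malaria vectors only before emergence. A programme that applies such measures at a steady intensity needs to know whether the population will settle at a level determined by that intensity, whatever its initial size and age distribution.

If density dependence and control add the same mortality at every age, the answer is classical. The age profile converges and the total population follows an asymptotically scalar equation \cite{BI}. This separation also underlies the control of age-structured chemostats \cite{KK,KTK}. Bargo and Simpor\'e \cite{BS} introduced a mosquito model in which larvae compete with larvae, adults compete with adults, and only the aquatic stage is treated. They assert global stability under a control that is constant when the environment is constant. Their Lemma 3.2, however, gives all compartments a common amplitude, as if they suffered the same additional mortality. Example \ref{ex1} below shows that the assertion needs further hypotheses.

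The difficulty is an old one. Larval competition can produce generation cycles \cite{GN}, and the resulting delay systems are in general not cooperative. Fang, Gourley and Lou \cite{FGL} obtained persistence and, for small maturation delays, generic convergence; see also \cite{LRG} and the review \cite{LS}. Ma and Magal \cite{MM} proved a sharp global stability theorem for a Ricker birth function. There the nonlinearity is instantaneous, whereas here each cohort carries the competition it has met throughout its life.

This work proves three results, all for a constant environment and a fertility independent of the males.
\begin{itemize}
\item For constant positive net mortalities, global stability holds with no smallness condition if emergence and fertility are nondecreasing and concave in the cube of age. For sigmoidal (Hill) rates, three is the exact threshold for the exponent.
\item For general mortalities, global stability follows from a bound on two explicit transfer functions. The bound holds for constant emergence and fertility rates with any nonnegative net mortalities. It also holds for any life table at doses close to elimination.
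\item Without adult competition, the aquatic transfer function decides exactly whether the steady state is locally stable for every fertility schedule. If it is not, suitable schedules reproduce arbitrary dynamics, in a sense made precise below.
\end{itemize}

Several tools are borrowed. Enclosing a solution between constants is a standard method for delay equations, and the use of monotone weights with causal operators goes back to \cite{FZ}. The third result is in the spirit of Smale's theorem on competing species \cite{Sm} and of \cite{KV}. Choi and LeBlanc \cite{CL} realize amplitude equations of multiple Hopf bifurcations by choosing the nonlinearity of a delay equation. Here the nonlinearity is fixed, and only one nonnegative kernel is free.

The model is described in \textbf{Section \ref{s2}}, and \textbf{Section \ref{s3}} introduces the transfer function of a stage. The theorems are stated in \textbf{Section \ref{s4}}. \textbf{Section \ref{s5}} treats well-posedness and a priori bounds, and \textbf{Section \ref{s6}} contains the proofs. Two examples are given in \textbf{Section \ref{s7}}, and open questions in \textbf{Section \ref{s8}}.

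\section{\bf Problem setting}\label{s2}
Let $I$ and $F$ be the densities of aquatic individuals and of adult females. We consider
\begin{equation}\label{model}
\begin{cases}
\partial_tI+\partial_aI+\mu_I(a)I=(\Gamma-P-c\,p(t))I,&0<a<A_I,\\
\partial_tF+\partial_aF+\mu_F(a)F=-\gamma N(t)F,&0<a<A_F,\\
I(0,t)=b(t):=\int\beta(a)F(a,t)\,da,\qquad p(t)=\int I(a,t)\,da,\\
F(0,t)=y(t):=r\int w(a)I(a,t)\,da,\qquad N(t)=\int F(a,t)\,da,
\end{cases}
\end{equation}
with nonnegative initial data in $L^1\times L^1$. Here $P$ is the control, or dose, $\Gamma$ the aquatic growth rate, $r$ the sex ratio, $w$ the emergence rate and $\beta$ the fertility. Since $\beta$ does not depend on the males, their equation does not influence \eqref{model} and is omitted. The following hypotheses are in force throughout.
\begin{enumerate}
\item[\bf(H1)] $\Gamma$, $P$, $c>0$, $\gamma\ge0$ and $r\in(0,1)$ are constants.
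\item[\bf(H2)] $0<A_j\le\infty$ and $0\le\mu_j\in L^1_{\rm loc}([0,A_j))$ for $j=I,F$. If $A_I=\infty$, the net mortality $\mu_I+P-\Gamma$ exceeds a positive constant at large ages. If $A_F=\infty$, so does $\mu_F$.
\item[\bf(H3)] $w$ and $\beta$ are bounded, nonnegative and not almost everywhere zero.
\end{enumerate}
In \cite{BS} one has $A_I=A_F<\infty$ and $c=\Gamma\gamma/K$, where $K$ is the carrying capacity. Replacing $(w,\beta)$ by $(\epsilon w,\beta/\epsilon)$ is equivalent to replacing $\gamma$ by $\epsilon\gamma$ with $c$ fixed. Thus $\gamma=0$ is the limit in which adults are few compared with larvae.

Define the kernels
\[
\pi_I(a)=e^{-\int_0^a(\mu_I+P-\Gamma)},\qquad\pi_F(a)=e^{-\int_0^a\mu_F},\qquad k_I=rw\pi_I,\qquad k_F=\beta\pi_F,
\]
extended by zero beyond the maximal ages. They are bounded and decay exponentially. A hat denotes the Laplace transform, and the offspring number is $R_0=\hat k_I(0)\hat k_F(0)$. A positive steady state is \emph{globally asymptotically stable} if it is Lyapunov stable in $L^1\times L^1$ and attracts every solution with $b\not\equiv0$.

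\section{\bf Preliminary}\label{s3}
Integration along characteristics gives both compartments the same form. A \emph{stage} with data $(\pi,k,c)$ relates an inflow $x$, a stock $p$ and an outflow $z$ by
\begin{equation}\label{stage}
p(t)=\int_0^\infty\pi(a)x(t-a)e^{-c\int_{t-a}^tp}\,da,\qquad
z(t)=\int_0^\infty k(a)x(t-a)e^{-c\int_{t-a}^tp}\,da.
\end{equation}
The aquatic stage has data $(\pi_I,k_I,c)$ and variables $(b,p,y)$. The adult stage has data $(\pi_F,k_F,\gamma)$ and variables $(y,N,b)$. A \emph{complete trajectory}, of one stage or of the coupled pair, is a continuous solution on $\R$ whose components lie between two positive constants.

For a constant inflow $x^*$, the competition rate $\zeta=cp^*$ is the unique nonnegative root of $\zeta=cx^*\hat\pi(\zeta)$, and the outflow is $\Phi(x^*)=x^*\hat k(\zeta)$. Positive steady states therefore correspond to the roots $b^*>0$ of
\begin{equation}\label{steady}
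\Phi_F(\Phi_I(b^*))/b^*=\hat k_I(\zeta_I)\hat k_F(\zeta_F)=1.
\end{equation}
The left side is less than $R_0$. It tends to $R_0$ as $b^*\to0$ and to $0$ as $b^*\to\infty$. Hence a positive steady state exists if and only if $R_0>1$.

At a constant state of a stage, let $h$ and $g$ be the probability densities proportional to $\pi(a)e^{-\zeta a}$ and $k(a)e^{-\zeta a}$, with means $\tau_h$ and $\tau_g$. The \emph{transfer function} of the stage is
\begin{equation}\label{T}
T(s)=\frac{\hat g(s)-\theta(s)}{1-\theta(s)}=\frac{(s+\zeta)\hat g(s)-\zeta\hat h(s)}{s+\zeta-\zeta\hat h(s)},\qquad\theta(s)=\frac{\zeta\hat h(s)}{s+\zeta}.
\end{equation}
Without competition, $T=\hat g$.

\begin{lemma}\label{lin}
The function $T$ is holomorphic near the half-plane $\Re s\ge0$ and tends to $0$ at infinity there. Moreover,
\begin{equation}\label{T0}
T(0)=1-\frac{\zeta\tau_g}{1+\zeta\tau_h}=\frac{d\ln\Phi}{d\ln x^*}.
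\end{equation}
In that half-plane, the characteristic equation of a positive steady state is $T_IT_F=1$.
\end{lemma}
\begin{proof}
Put $d(s)=1+\zeta(1-\hat h(s))/s$. Then $d(0)=1+\zeta\tau_h$. For $s\neq0$ with $\Re s\ge0$ we have $|s+\zeta|>\zeta\ge|\zeta\hat h|$, so $d(s)\ne0$. The first claims follow from
\begin{equation}\label{Td}
T=\hat g-\frac{\zeta\hat h}{d}\cdot\frac{1-\hat g}{s}
\end{equation}
and from $d\zeta/d\ln x^*=\zeta/(1+\zeta\tau_h)$. The ratio $J$ of the density to its steady profile satisfies
\begin{equation}\label{J}
\partial_tJ+\partial_aJ=-vJ,\quad J(0,t)=\frac{x}{x^*},\quad v=\zeta\Big(\int hJ\,da-1\Big),\quad\frac z{z^*}=\int gJ\,da.
\end{equation}
Take $x/x^*=1+\epsilon e^{st}$. The coefficients of $\epsilon e^{st}$ in $J$ and $v$ are $J_1=e^{-sa}-v_1(1-e^{-sa})/s$ and $v_1=\zeta\hat h/d$. The coefficient in $z/z^*$ is thus $T(s)$, and closing the loop gives $T_IT_F=1$.
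\end{proof}

The same function describes the nonlinear stage exactly. Fix $\epsilon>0$. For $m$ bounded and holomorphic in $\Re s>\epsilon-\zeta$, let $[m]$ be the causal convolution operator with Laplace symbol $\sigma\mapsto m(\sigma+\epsilon-\zeta)$. By the Paley--Wiener and Plancherel theorems, $[m]$ acts on each $L^2(-\infty,t)$ with norm at most $\sup|m|$, and $[m_1m_2]=[m_1][m_2]$.

\begin{lemma}\label{exact}
Let $(x,p,z)$ be a complete trajectory of a stage with $c>0$, and $(x^*,p^*,z^*)$ a constant one. Take $0<\epsilon<\inf cp$ and put $E(t)=\exp\int_0^t(cp-\epsilon)$. If $T$ is bounded and holomorphic in $\Re s>\epsilon-\zeta$, then
\begin{equation}\label{ident}
\Big(\frac z{z^*}-1\Big)E=[T]\Big(\Big(\frac x{x^*}-1\Big)E\Big).
\end{equation}
\end{lemma}
\begin{proof}
Both $E$ and $X=Ex/x^*$ decay exponentially at $-\infty$. Multiplying \eqref{stage} by $E$ gives $E'+\epsilon E=[\zeta\hat h]X$ and $Ez/z^*=[\hat g]X$. The first equation means $E=[\theta]X$. Thus $(x/x^*-1)E=[1-\theta]X$ and $(z/z^*-1)E=[\hat g-\theta]X$, while $\hat g-\theta=T(1-\theta)$.
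\end{proof}

\section{\bf Main results}\label{s4}
Call a rate \emph{subcubic} if it has the form $W(a^3)$, with $W$ concave and nondecreasing on $(0,\infty)$. Examples are the constants and, for $0<n\le3$, the sigmoids $1-e^{-(a/a_0)^n}$ and $a^n/(a_0^n+a^n)$.
\begin{enumerate}
\item[]{\bf Assumption (H4):} $A_I=\infty$, $\mu_I$ is constant and $w$ is subcubic. If $\gamma>0$, then also $A_F=\infty$, $\mu_F$ is constant and $\beta$ is subcubic.
\end{enumerate}
\begin{theorem}\label{thA}
Under {\bf Assumption (H4)}, if $R_0>1$, the positive steady state of \eqref{model} is unique and globally asymptotically stable.
\end{theorem}

The next result allows finite life spans and age-dependent mortalities.
\begin{enumerate}
\item[]{\bf Assumption (H5):} At some positive steady state, and for $j=I,F$, the function $T_j$ is holomorphic in $\Re s>-\zeta_j$ and satisfies $|T_j|\le1$ there.
\end{enumerate}
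\begin{theorem}\label{thB}
Under {\bf Assumption (H5)}, the positive steady state is unique and globally asymptotically stable. The assumption holds in each of the following cases.
\begin{enumerate}
\item[(a)] $R_0>1$, $\mu_I+P-\Gamma\ge0$, $w$ is constant, and either $\beta$ is constant or $\gamma=0$.
\item[(b)] $P<P_c$ is close enough to a dose $P_c$ at which {\bf(H2)} holds and $R_0=1$, all other data being fixed.
\end{enumerate}
\end{theorem}

We turn to the loss of stability. Let $f$ be a smooth vector field, with flow $f^t$, on a closed Riemannian manifold $\mathcal X$. A semiflow $\Psi^t$ \emph{realizes $f$ within $\varepsilon$} if it has an asymptotically stable invariant $C^1$ manifold, identified with $\mathcal X\times\mathbb T^q$ for some $q\geq0$, on which
\[
\operatorname{dist}_{C^1}(\Pi\circ\Psi^{\tau t},\,f^t\circ\Pi)<\varepsilon\qquad(0\le t\le1)
\]
for some $\tau>0$. Here $\Pi$ is the projection onto $\mathcal X$.

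Fix all aquatic data, including the dose, and a competition rate $\zeta>0$. They determine $T_I$ and the number
\[
\Lambda=\sup_{\omega\in\R}|T_I(i\omega)|.
\]
Call $\beta$ \emph{compatible} if $\hat k_I(\zeta)\hat k_F(0)=1$. For $\gamma=0$ this says that the unique positive steady state has $\zeta_I=\zeta$.

\begin{theorem}\label{thC}
Let $A_F=\infty$ and let $\mu_F$ be given.
\begin{enumerate}
\item[(i)] If $\Lambda\le1$ and $\gamma=0$, the positive steady state is locally asymptotically stable for every compatible $\beta$.
\item[(ii)] If $\Lambda>1$, then for all $\mathcal X$, $f$ and $\varepsilon>0$ there are a compactly supported compatible $\beta$ and a number $\gamma_0>0$ such that \eqref{model} realizes $f$ within $\varepsilon$ for every $\gamma\in[0,\gamma_0]$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $A_I=A_F=\infty$, let $\mu_I,\mu_F$ be constant, and let $w=w_0\,a^n/(1+a^n)$ with $n>0$.
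\begin{enumerate}
\item[(i)] Let $\gamma>0$ and $\beta=\beta_0\,a^n/(1+a^n)$. There is a globally asymptotically stable positive steady state for all $w_0,\beta_0$ with $R_0>1$ if and only if $n\le3$.
\item[(ii)] Let $\gamma=0$. If $n\le3$, the positive steady state is globally asymptotically stable for every $\beta$ with $R_0>1$. If $n>3$, every smooth vector field on a closed manifold is realized, within any $\varepsilon$, for some $\beta$.
\end{enumerate}
\end{corollary}

\begin{remark}
Under strong crowding, a stage holds a stock of order $x^{1/2}$ and its members live for a time of order $x^{-1/2}$. If the output rate behaves like $a^n$ at young ages, the outflow is of order $x^{(1-n)/2}$. Relative fluctuations are amplified precisely when $n>3$. Theorem \ref{thA} shows that, for subcubic rates, time-dependent inflows cannot lower this static threshold.
\end{remark}

\section{\bf Well-posedness}\label{s5}
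\begin{proposition}\label{wp}
Model \eqref{model} has a unique global nonnegative solution, which depends continuously on the data. If $R_0>1$ and $b\not\equiv0$, then $b,p,y,N$ eventually lie between two positive constants. If, in addition, a steady state is the only complete trajectory, it is globally asymptotically stable.
\end{proposition}
\begin{proof}
Local existence, uniqueness, positivity and continuous dependence follow from the usual contraction argument along characteristics \cite{We}. Each stage satisfies \eqref{stage} with the integrals restricted to $a<t$, plus nonnegative terms coming from the initial data. By (H2), these terms are at most $Ce^{-\epsilon t}$ for some $\epsilon>0$.

\emph{Upper bounds.} Let $B(t)=\max_{[0,t]}b$. Since $p'\le b+|\Gamma-P|p-cp^2$, we have $y\le\|w\|_\infty p\le C(1+\sqrt B)$. The adult equation gives $b(t)+N(t)\le C(1+\max_{[0,t]}y)$. Hence $B\le C(1+\sqrt B)$. All four functions are therefore bounded, and the solution is global.

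\emph{Lower bounds.} Put $U=cp+\gamma N$ and $G=k_I*k_F$. The kernel $G$ is continuous, with integral $R_0>1$. After decreasing $\epsilon$,
\begin{equation}\label{low}
b(t)\ge\int_0^tG(a)b(t-a)e^{-\int_{t-a}^tU}da,\qquad U(t)\le C\int_0^te^{-\epsilon a}b(t-a)\,da+Ce^{-\epsilon t}.
\end{equation}
Choose $L,\delta>0$ with $\int_0^LGe^{-\delta a}da>1$, and set $\ell(t)=\min_{[t-L,t]}b$. As $U$ is bounded, $b\ge c_1\mathbf 1_{[a_1,a_2]}*b$ for some $c_1>0$ and $0<a_1<a_2\le L$. The convolution powers of this indicator are positive on arbitrarily long intervals. Hence $\ell(t)>0$ for large $t$, and there are $L_1\ge L$ and $c_2,c_3>0$ such that, at large times:
\begin{enumerate}
\item if $U(s)\ge\delta$, then $\ell(s+L_1)\ge c_2$;
\item if $t\le t'\le t+L_1$, then $\ell(t')\ge c_3\ell(t)$;
\item if $t\le t'$ and $U\le\delta$ on $[t-L,t']$, then $\ell(t')\ge\ell(t)$.
\end{enumerate}
For (1), the second inequality in \eqref{low} bounds $\int_{s-L'}^sb$ from below for a fixed $L'$, and we apply a high convolution power. Property (2) follows in steps of length $a_1$. For (3), the first inequality in \eqref{low} prevents the minimum of $b$ over $[t-L,t']$ from being attained in $[t,t']$.

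Fix a large $t_0$ and let $t\ge t_0+L_1$. If $U<\delta$ on $[t_0-L,t-L_1]$, then (3) and (2) give $\ell(t)\ge c_3\ell(t_0)$. Otherwise let $s$ be the last time in this interval with $U(s)\ge\delta$. Apply (1), then (3) up to time $t-L_1$ if $s+L_1<t-L_1$, and then (2). This gives $\ell(t)\ge c_2c_3$. The lower bounds for $p,y,N$ follow. All constants are uniform for data near a positive steady state.

\emph{Limits.} Let $Y_j$ be solutions sharing these bounds, and let $t_j\to\infty$. Translations are continuous in $L^1$, and the exponential factors in \eqref{stage} are Lipschitz. By Ascoli's theorem, a subsequence of the functions $(b,p,y,N)(t_j+\cdot)$ converges locally uniformly to a complete trajectory. If this must be the steady state $Y^*$, the formulas along characteristics give $Y_j(t_j)\to Y^*$ in $L^1\times L^1$. Taking one fixed solution proves attraction. Taking $Y_j(0)\to Y^*$, and using continuous dependence on bounded intervals, proves stability.
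\end{proof}

\section{\bf Proof of the main results}\label{s6}
\subsection{Proof of Theorem \ref{thA}}
We show that a subcubic stage strictly reduces the ratio between extreme values.

\begin{lemma}\label{ratio}
Consider a stage with $c>0$, $\pi=e^{-\mu a}$, $\mu>0$, and $k=W(a^3)\pi$, where $W\not\equiv0$ is bounded, nonnegative, concave and nondecreasing. For $0<m<M$ there are $0<z_-\le z_+$ with $z_+/z_-<M/m$ such that every complete trajectory with $m\le x\le M$ satisfies $z_-\le z\le z_+$.
\end{lemma}
\begin{proof}
Let $\eta=\mu+cp$, so that $p'=x-\eta p$. Define $p_\pm>0$ and $\eta_\pm=\mu+cp_\pm$ by
\[
p_-\eta_-=m,\qquad p_+\eta_+=M.
\]
A value of $p$ outside $[p_-,p_+]$ would make $p$ unbounded or negative in backward time. Hence
\[
p\in[p_-,p_+],\qquad\eta\in[\eta_-,\eta_+],\qquad p/\eta\in[p_-/\eta_-,\,p_+/\eta_+].
\]
By concavity, $W(a^3)=W(0+)+\int\min(a,a_0)^3\,\varrho(da_0)$ for a nonnegative measure $\varrho$ on $(0,\infty)$. The outflow is linear in $W$, and the stock does not depend on $W$. Bounds with $z_+<(M/m)z_-$ can thus be added and integrated, so it suffices to treat each term. The constant term gives $z=p$, and $p_+/p_-<M/m$.

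Now let $W(a^3)=\min(a,a_0)^3$. Fix $t$ and put $S(a)=\exp(-\int_{t-a}^t\eta)$. Since $x(t-a)S(a)=-\frac{d}{da}\big(p(t-a)S(a)\big)$, integration by parts gives
\[
z(t)=3\int_0^{a_0}a^2p(t-a)S(a)\,da\in\Big[3\frac{p_-}{\eta_-}\mathcal J,\;3\frac{p_+}{\eta_+}\mathcal J\Big],
\]
where, by a second integration by parts,
\[
\mathcal J=-\int_0^{a_0}a^2S'(a)\,da=2\int_0^{a_0}aS(a)\Big(1-\frac{S(a_0)}{S(a)}\Big)da.
\]
Let $X_1,X_2,X_3$ be independent exponential variables of mean one. Bounding the two factors separately,
\begin{align*}
\mathcal J&\le2\int_0^{a_0}ae^{-\eta_-a}\big(1-e^{-\eta_+(a_0-a)}\big)da=\frac2{\eta_-^2}\,\mathbb P\Big(\frac{X_1}{\eta_-}+\frac{X_2}{\eta_-}+\frac{X_3}{\eta_+}\le a_0\Big),\\
\mathcal J&\ge2\int_0^{a_0}ae^{-\eta_+a}\big(1-e^{-\eta_-(a_0-a)}\big)da=\frac2{\eta_+^2}\,\mathbb P\Big(\frac{X_1}{\eta_-}+\frac{X_2}{\eta_+}+\frac{X_3}{\eta_+}\le a_0\Big).
\end{align*}
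As $\eta_-<\eta_+$, the first probability is strictly smaller than the second. The resulting bounds for $z$ satisfy
\[
\frac{z_+}{z_-}<\frac{p_+/\eta_+}{p_-/\eta_-}\cdot\frac{\eta_+^2}{\eta_-^2}=\frac Mm.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thA}]
Take a positive steady state and a complete trajectory. Let $[m,M]$ be the smallest closed interval containing $b^*$ and all values of $b$, and suppose $m<M$. By Lemma \ref{ratio}, $y^*$ and all values of $y$ lie in an interval whose endpoints have ratio less than $M/m$. The adult stage does not increase this ratio. For $\gamma>0$ this is again Lemma \ref{ratio}, and for $\gamma=0$ it follows from $b=k_F*y$. This contradicts the definition of $[m,M]$.

Thus $b\equiv b^*$. The equation $p'=b^*-\eta p$ then gives $p\equiv p^*$, so $y\equiv y^*$, and likewise $N\equiv N^*$. Proposition \ref{wp} concludes the proof.
\end{proof}

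\subsection{Proof of Theorem \ref{thB}}
\subsubsection{\bf Global stability}
Consider a complete trajectory. In a stage with competition, write $\tilde x=x/x^*-1$ and $\tilde z=z/z^*-1$, and take $\epsilon$ and $E$ as in Lemma \ref{exact}. The function $T$ tends to zero at infinity in $\Re s>-\zeta$. By (H5) and the maximum principle, $|T|\le\vartheta<1$ on $\Re s\ge\epsilon-\zeta$. Identity \eqref{ident} then shows that
\[
V(t)=\frac1{E(t)^2}\int_{-\infty}^t\big(\vartheta^2\tilde x^2-\tilde z^2\big)E^2\,dt'
\]
is nonnegative. Since $E'/E\ge\epsilon'$ for some $\epsilon'>0$,
\begin{equation}\label{V}
V'\le\vartheta^2\tilde x^2-\tilde z^2,\qquad0\le V(t)\le C\int_0^\infty e^{-\epsilon'a}\tilde x(t-a)^2da.
\end{equation}
In a stage without competition, Jensen's inequality gives \eqref{V} with $\vartheta=1$ for $V(t)=\int_0^\infty\tilde x(t-a)^2\big(\int_a^\infty g\big)da$.

Adding the two inequalities yields $(V_I+V_F)'\le-(1-\vartheta_I^2)\tilde b^2$. Both functionals are bounded, so $\tilde b\in L^2(\R)$, and then $\tilde y\in L^2(\R)$ by \eqref{V}. Consequently $V_I+V_F\to0$ as $t\to-\infty$. Being nonnegative and nonincreasing, this sum vanishes. Hence $b\equiv b^*$ and $y\equiv y^*$.

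It remains to identify the stocks. This is immediate without competition. Otherwise let $E_0=\exp\int_0^t(cp-\zeta)$. Since $x\equiv x^*$, equation \eqref{stage} reads $E_0'=\zeta(h*E_0-E_0)$. The function $v=E_0'/E_0=cp-\zeta$ is bounded and satisfies
\[
v'(t)=\zeta\int_0^\infty h(a)\frac{E_0(t-a)}{E_0(t)}\big(v(t-a)-v(t)\big)da.
\]
Translate the trajectory along a sequence on which $v$ tends to its supremum, and pass to a limit. The limit attains this supremum at $t=0$. As $h>0$ near $a=0$, the last identity shows, step by step, that the limit is constant on $(-\infty,0]$. By \eqref{stage} and the uniqueness of $\zeta$, this constant is $0$. The infimum is treated in the same way, so $p\equiv p^*$. Proposition \ref{wp} now applies.

\subsubsection{\bf Verification of (H5)}
For a stage without competition, $|T|=|\hat g|\le1$. So let $\zeta>0$, and put $\sigma=s+\zeta$.

(a) Here $g=h$, and $\pi(a)=\mathbb P(D>a)$ for a positive random variable $D$. Define
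\[
\chi(\sigma)=\frac{\mathbb E\int_0^De^{-\zeta t-\sigma(D-t)}dt}{\mathbb E\int_0^De^{-\zeta t}dt},
\]
so that $|\chi|\le1$ for $\Re\sigma\ge0$. From $\sigma\hat\pi(\sigma)=\mathbb E(1-e^{-\sigma D})$ we obtain $\sigma\hat h(s)=\zeta+s\chi(\sigma)$. Substitution in \eqref{T} gives
\[
T=\frac{\zeta(1-\chi)+\sigma\chi}{\zeta(1-\chi)+\sigma}.
\]
For $\Re\sigma>0$ the denominator has positive real part, and
\[
|\zeta(1-\chi)+\sigma|^2-|\zeta(1-\chi)+\sigma\chi|^2=|\sigma|^2(1-|\chi|^2)+2\zeta|1-\chi|^2\Re\sigma\ge0.
\]

(b) As $P\uparrow P_c$, equation \eqref{steady} forces $\zeta_I,\zeta_F\to0$. In \eqref{Td}, the functions $(1-\hat g)/s$ and $(1-\hat h)/s$ are transforms of exponentially decaying tails. Hence, on a half-plane $\Re\sigma>-\epsilon$, the function $T(\sigma-\zeta)$ is holomorphic and converges uniformly to $\hat g_c(\sigma)$, where $g_c=k/\hat k(0)$ is computed at $P_c$.

The function $1-|T(i\omega-\zeta)|^2$ is even, and it vanishes at $\omega=0$ because $T(-\zeta)=1$. It converges in $C^2(\R)$ to $1-|\hat g_c(i\omega)|^2$. This limit has a positive second derivative at $0$, and a positive lower bound outside each neighborhood of $0$. Thus $|T(i\omega-\zeta)|\le1$ for $P$ close to $P_c$, and the maximum principle gives (H5).\qed

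\subsection{Proof of Theorem \ref{thC}}
Write $T=T_I$ and $g=g_F$, and put $\Delta=1-T\hat g$. For $\gamma=0$, every bounded, compactly supported probability density $g$ arises from a compatible fertility, namely $\beta=g/(\hat k_I(\zeta)\pi_F)$. By the maximum principle, $|T|\le\Lambda$ on $\Re s\ge0$.

A compact invariant manifold without boundary is \emph{normally attracting} if its normal bundle is contracted at an exponential rate exceeding every rate of backward growth on its tangent bundle. We use the following published facts.
\begin{enumerate}
\item[\bf(F1)] \cite{Fe1,HPS} In finite dimension, such a manifold is asymptotically stable. Every $C^1$-close flow or diffeomorphism has a $C^1$-close normally attracting manifold, which is its largest invariant set in a fixed neighborhood.
\item[\bf(F2)] \cite{Fe2} Consider a smooth system $x'=f_0(x,u)$, $u'=Lf_1(x,u)+f_2(x,u)$. Let $u(x)$ be a smooth branch of zeros of $f_1$, over a compact set, along which $\partial_uf_1$ is Hurwitz. For large $L$ there is a nearby locally invariant graph, attracting at a rate of order $L$. The vector field on it tends to $f_0(x,u(x))$ in $C^1$.
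\item[\bf(F3)] \cite{We,MR,LMR} Suppose the linearization of a semilinear age-structured system in $L^1$ has negative essential growth bound, as (H2) ensures here. If it has no characteristic root in $\Re s\ge0$, the steady state is asymptotically stable. If all such roots are imaginary, there is a locally invariant center manifold of any prescribed finite smoothness, also with respect to parameters. It attracts solutions exponentially while they remain near the steady state. Hence asymptotically stable compact sets of the reduced equation, close to the steady state, are asymptotically stable in $L^1$.
\end{enumerate}

Part (i) follows from (F3). Indeed $\Delta(0)=1-T(0)>0$ by \eqref{T0}, and $|\hat g(s)|<1$ for all other $s$ with $\Re s\ge0$.

For (ii), we reduce the model to the following cubic system. A \emph{mode set} is a finite set $\mathcal S\subset\mathbb Z^q$ consisting of the basis vectors $\e_0,\dots,\e_{q-1}$ and of some vectors $\e_j+\e_k-\e_l$ with distinct $j,k,l\ge1$. For $Z\in\C^{\mathcal S}$, with Euclidean norm $\|Z\|$, put
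\begin{align*}
Q_{\e_0}(Z)&=\big(\alpha'\|Z\|^2-\alpha_0|Z_{\e_0}|^2\big)Z_{\e_0},\\
Q_\n(Z)&=\big(\alpha'\|Z\|^2-\alpha|Z_\n|^2\big)Z_\n+\alpha\sum_{\substack{\n_1+\n_2-\n_3=\n\\ \n_3\notin\{\n_1,\n_2\}}}Z_{\n_1}Z_{\n_2}\bar Z_{\n_3}\qquad(\n\ne\e_0).
\end{align*}
The sum never involves $Z_{\e_0}$. The map $Q$ commutes with the action $Z_\n\mapsto e^{i\n\cdot\varphi}Z_\n$ of $\mathbb T^q$. Call $(\alpha,\alpha',\alpha_0)\in\C^3$ \emph{nondegenerate} if $\alpha\ne0$ and $\alpha',\alpha_0$ are linearly independent over $\R$.

\begin{lemma}\label{cubic}
Given $f$ and $\varepsilon$, there is a mode set $\mathcal S$ with the following property. For every nondegenerate triple, there are $\lambda_\n\in\C$ and $\kappa_\n\in\C\setminus\{0\}$ such that
\begin{equation}\label{cub}
Z_\n'=\lambda_\n Z_\n+\kappa_\n Q_\n(Z)
\end{equation}
realizes $f$ within $\varepsilon$ on a normally attracting manifold $\mathcal X\times\mathbb T^q$, whose fibers $\{x\}\times\mathbb T^q$ are orbits of the action.
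\end{lemma}
The proof is in Appendix \ref{app}. We fix this set $\mathcal S$ and assume $\Lambda>1$.

\subsubsection{\bf Nonlinear response of the aquatic stage}
Insert $x/x^*=1+\sum_j\epsilon_je^{s_jt}$ in \eqref{J} and expand formally. Let $H_m(s_1,\dots,s_m)$ be the coefficient of $\prod_{j\le m}\epsilon_je^{s_jt}$ in $z/z^*$. Each order requires only a division by $d$ at a sum of some of the $s_j$. Hence $H_m$ is holomorphic near $(i\R)^m$.

For generic $s_j$, the algebra of Lemma \ref{exact} applies term by term, with $E=\exp\int v=1+\sum_j\epsilon_j\phi(s_j)e^{s_jt}+\cdots$ and $\phi=\zeta\hat h/(sd)$. It gives
\[
H_2(s_1,s_2)=\phi(s_1)\big(T(s_1+s_2)-T(s_2)\big)+\phi(s_2)\big(T(s_1+s_2)-T(s_1)\big).
\]
Near $0$ we have $\phi(s)\sim C/s$ with $C>0$. As $T$ is not constant, $T(s)-T(0)\sim c_ms^m$ with $c_m\ne0$ and $m\ge1$. Therefore
\[
H_2(s,s)\sim2Cc_m(2^m-1)s^{m-1},\qquad H_2(2s,-s)\sim Cc_m\Big(2^m-1+\frac{1-(-1)^m}2\Big)s^{m-1}.
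\]
So the analytic function $B(\omega)=\frac12H_2(2i\omega,-i\omega)H_2(i\omega,i\omega)$ has only isolated real zeros.

\subsubsection{\bf The normal form}
Let $\varpi\in\R^q$ have rationally independent entries, and put $\omega_\n=\n\cdot\varpi$. Suppose that the zeros of $\Delta$ in $\Re s\ge0$ are the points $\pm i\omega_\n$, $\n\in\mathcal S$, all simple. The coordinates of each $\n$ add up to one. Thus there is no quadratic resonance, and the resonant cubic monomials are the $Z_{\n_1}Z_{\n_2}\bar Z_{\n_3}$ with $\n_1+\n_2-\n_3=\n$. Choose coordinates on the center manifold in which
\[
Z_\n'=i\omega_\n Z_\n+C_\n(Z)+O(\|Z\|^4),\qquad\tilde b=\sum_\n(Z_\n+\bar Z_\n)+O(\|Z\|^2),
\]
with $C_\n$ cubic and resonant. Put $\mathcal G=\hat g/\Delta$ and $(s_1,s_2,s_3)=(i\omega_{\n_1},i\omega_{\n_2},-i\omega_{\n_3})$. Then
\begin{equation}\label{nf}
C_\n=\frac{\hat g(i\omega_\n)}{\Delta'(i\omega_\n)}\sum_{\n_1+\n_2-\n_3=\n}K_{\n_1\n_2\n_3}Z_{\n_1}Z_{\n_2}\bar Z_{\n_3},
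\end{equation}
where
\begin{multline}\label{K}
K_{\n_1\n_2\n_3}=\tfrac12H_3(s_1,s_2,s_3)+\tfrac12H_2(s_1+s_2,s_3)\,\mathcal G(s_1+s_2)H_2(s_1,s_2)\\+H_2(s_1+s_3,s_2)\,\mathcal G(s_1+s_3)H_2(s_1,s_3).
\end{multline}
To see this, let $\mathcal L$ be differentiation along the reduced field, and let $b_m$ be the part of $\tilde b$ of degree $m$ in $Z$. Regard $H_2$ and $H_3$ as multilinear forms acting on monomials through their frequencies. Up to degree three, the two stages give
\[
\Delta(\mathcal L)\tilde b=\hat g(\mathcal L)\Big(\tfrac12H_2(\tilde b,\tilde b)+\tfrac16H_3(\tilde b,\tilde b,\tilde b)\Big).
\]
In degree two, $b_2=\frac12\mathcal GH_2(b_1,b_1)$. In degree three and at frequency $\omega_\n$, the left side is $\Delta'(i\omega_\n)C_\n$, since $\Delta(i\omega_\n)=0$ annihilates $b_3$. The right side is $\hat g(i\omega_\n)$ times the corresponding part of $H_2(b_1,b_2)+\frac16H_3(b_1,b_1,b_1)$. Collecting terms gives \eqref{nf}.

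\subsubsection{\bf Construction of the fertility}
The density $g$ will be a narrow peak plus long, weak, oscillating tails. Fix $\epsilon\in(0,1)$ so small that
\begin{equation}\label{small}
126\,|\mathcal S|\,\Lambda\epsilon<\min\{\Lambda-1,\;1,\;1-T(0)\}.
\end{equation}
Choose $\omega_*>0$ with $B(\omega_*)\ne0$ and $|T(i\omega_*)|>\max\{1,(1-\epsilon/2)\Lambda\}$. Let $g_0\ge0$ be continuous, of mass $m_0=(1-\epsilon)/\Lambda$, and supported close to an age $a_*>0$ at which $T(i\omega_*)e^{-i\omega_*a_*}>0$. Then
\begin{equation}\label{peak}
|T\hat g_0|\le1-\epsilon\ \text{ on }\Re s\ge0,\qquad|1/T(i\omega_*)-\hat g_0(i\omega_*)|<2\epsilon.
\end{equation}

We first fix the cubic coefficients. For complex $t$ with $|t|<\epsilon/(\Lambda|\mathcal S|^2)$, let
\[
\mathcal G_*(t)=\frac{\hat g_0(2i\omega_*)+t}{1-T(2i\omega_*)(\hat g_0(2i\omega_*)+t)}.
\]
This function is holomorphic and nonconstant. Take two such numbers $t_0,t_1$. In \eqref{K}, replace every $\omega_\n$ by $\omega_*$, and make the following substitutions:
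\begin{itemize}
\item replace $\mathcal G(s_1+s_2)$ by $\mathcal G_*(t_0)$ if $\n_1=\n_2=\e_0$, and by $\mathcal G_*(t_1)$ otherwise;
\item replace $\mathcal G(s_1+s_3)$ by $1/(1-T(0))$ if $\n_1=\n_3$, and by $m_0/(1-m_0T(0))$ otherwise.
\end{itemize}
The result has the form
\begin{equation}\label{Klim}
\alpha+\alpha''\mathbf 1_{\n_1=\n_3}+(\alpha-\alpha_0)\mathbf 1_{\n_1=\n_2=\e_0}.
\end{equation}
Here $\alpha''$ and $\alpha-B(\omega_*)\mathcal G_*(t_1)$ are independent of $t_0,t_1$, while $\alpha-\alpha_0=B(\omega_*)(\mathcal G_*(t_0)-\mathcal G_*(t_1))$. With these coefficients, the sum in \eqref{nf} is $Q_\n$ with $\alpha'=2\alpha+\alpha''$. Since $B(\omega_*)\ne0$, we can choose $t_1$ so that $\alpha\alpha'\ne0$, and then $t_0$ so that the triple is nondegenerate. Let $\lambda_\n,\kappa_\n$ be given by Lemma \ref{cubic}.

We next build the tails. Let $\chi(a)=2(1-a)_+$. On $\Re\sigma\ge0$ we have $\Re\hat\chi\ge0$, and $|\hat\chi|<1$ except at $0$. For $|\varphi|\le\pi/4$ and $\varrho>0$, the formula
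\begin{equation}\label{env}
1-\hat\chi_{\varphi,\varrho}(\varrho\sigma)=(1-\hat\chi(\sigma))\big(1-(1-e^{i\varphi})\hat\chi(\sigma)\big)^4
\end{equation}
defines a bounded, compactly supported function $\chi_{\varphi,\varrho}$. Since $|1-e^{i\varphi}|<1$, its $L^1$ norm is at most $31$, and $1-\hat\chi_{\varphi,\varrho}$ vanishes in the closed half-plane only at $0$. The derivative there is $e^{4i\varphi}/(3\varrho)$, which can be any nonzero complex number.

Take $\varpi$ close to $(\omega_*,\dots,\omega_*)$, with rationally independent entries. Let $\mathcal N$ consist of the frequencies $\omega_\n$ and $\omega_\n+\omega_{\n'}$. For $\nu=\omega_\n$ put
\[
\psi_\nu=\big(1/T(i\nu)-\hat g_0(i\nu)\big)\chi_{\varphi_\n,\varrho_\n}.
\]
Put $\psi_\nu=t_0\chi$ for $\nu=2\omega_{\e_0}$, and $\psi_\nu=t_1\chi$ for the other sums. By \eqref{peak}, $m_1:=2\sum_{\mathcal N}\|\psi_\nu\|_1\le126|\mathcal S|\epsilon$. By \eqref{small}, $m_2:=1-m_0-m_1$ is positive. Define
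\[
\psi_0=2\sum_{\mathcal N}|\psi_\nu|+m_2\chi,\qquad D_\nu(\sigma)=1-T(i\nu)\big(\hat g_0(i\nu)+\hat\psi_\nu(\sigma)\big)\quad(\nu\in\mathcal N\cup\{0\}).
\]
These functions have the following properties in $\Re\sigma\ge0$.
\begin{itemize}
\item For $\nu=\omega_\n$, $D_\nu$ is a nonzero multiple of $1-\hat\chi_{\varphi_\n,\varrho_\n}$, so its only zero is a simple one at $0$. We choose $\varphi_\n,\varrho_\n$ so that $T(i\nu)D_\nu'(0)=1/\kappa_\n$.
\item For a sum frequency, $|1-D_\nu|<1$, so $D_\nu$ has no zero.
\item Since $0\le\Re(m_0+m_2\hat\chi)\le1$, we have $\Re D_0\ge\min\{1,1-T(0)\}-\Lambda m_1>0$.
\end{itemize}
For small $\delta>0$, set
\[
g(a)=g_0(a)+\delta\psi_0(\delta a)+2\delta\Re\sum_{\nu\in\mathcal N}\psi_\nu(\delta a)e^{i\nu a}+\delta\chi(\delta a)\Big(u_0+2\Re\sum_{\n\in\mathcal S}u_\n e^{i\omega_\n a}\Big).
\]
This function is nonnegative when the corrections $u_0\in\R$ and $u_\n\in\C$ are small. The transform of $\delta\psi(\delta a)e^{i\nu a}$ is $\hat\psi((s-i\nu)/\delta)$, which tends to zero when its argument tends to infinity with real part bounded below. The conditions
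\[
\hat g(0)=1,\qquad\hat g(i\omega_\n)=1/T(i\omega_\n)
\]
therefore form a real linear system for the corrections, whose matrix tends to the identity and whose right side tends to zero as $\delta\to0$. We solve it. Then $g$ is a probability density, $\Delta(i\omega_\n)=0$, and
\begin{equation}\label{loc}
\Delta(i\nu+\delta\sigma)\to D_\nu(\sigma)\quad\text{locally uniformly in }\sigma\in\C,\qquad\nu\in\mathcal N\cup\{0\}.
\end{equation}

For small $\delta$, the points $\pm i\omega_\n$ are simple zeros of $\Delta$, and there is no other zero in $\Re s\ge0$. Indeed, let $s_\delta$ be zeros in this half-plane, with $\Im s_\delta\ge0$ and $\delta\to0$. If $|s_\delta-i\nu|/\delta\to\infty$ for all $\nu\in\mathcal N\cup\{0\}$, then $|T\hat g(s_\delta)|\le1-\epsilon+o(1)$ by \eqref{peak}, which is impossible. So along a subsequence, $(s_\delta-i\nu)/\delta$ converges to a zero of some $D_\nu$. Then $\nu=\omega_\n$ for some $\n$, and Hurwitz's theorem shows that $s_\delta=i\omega_\n$ and that this zero is simple.

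Thus \eqref{nf} applies. By \eqref{loc}, its prefactor is $\delta(\kappa_\n+o(1))$. At the nonzero differences $\omega_\n-\omega_{\n'}$ we have $\hat g\to\hat g_0$. If we let first $\delta\to0$ and then $\varpi\to(\omega_*,\dots,\omega_*)$, the coefficients \eqref{K} therefore tend to \eqref{Klim}, and $C_\n/\delta\to\kappa_\n Q_\n$.

\subsubsection{\bf End of the proof}
Apply (F1) in the quotient by $\mathbb T^q$. We can then fix $\varpi$ and $\delta$ so that the equivariant field $\mathcal F_\n=\lambda_\n Z_\n+C_\n/\delta$ realizes $f$ within $\varepsilon$ on a normally attracting manifold $\mathcal M_0$, invariant under the action.

Now vary the $u_\n$, adjusting $u_0$ to keep $\hat g(0)=1$. This moves the values $\hat g(i\omega_\n)$ independently. By the implicit function theorem, we obtain a smooth family of densities whose critical roots are $i\omega_\n+\xi_\n$, with $\xi$ small and arbitrary. In suitable coordinates, the reduced equation is
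\[
Z_\n'=(i\omega_\n+\xi_\n)Z_\n+C_\n(Z)+O\big(\|\xi\|\|Z\|^2+\|Z\|^4\big).
\]
Take $\xi=\delta\eta^2\lambda$, replace $Z$ by $\eta Z$, and use the time $\delta\eta^2t$. The equation becomes
\[
Z_\n'=\frac{i\omega_\n}{\delta\eta^2}Z_\n+\mathcal F_\n(Z)+O(\eta),
\]
where the error is measured in $C^1$ on bounded sets. The first term generates elements of $\mathbb T^q$, which are isometries commuting with $\mathcal F$. In a rotating frame, Gronwall's lemma shows that on bounded time intervals the flow is $O(\eta)$-close in $C^1$ to the flow $\mathcal F^t$ followed by an element of $\mathbb T^q$.

The compositions of $\mathcal F^1$ with elements of $\mathbb T^q$ form a compact family of maps, and $\mathcal M_0$ is normally attracting for each. By (F1), for small $\eta$ the time-one map has a normally attracting manifold $\mathcal M_\eta$ that is $C^1$-close to $\mathcal M_0$. The flow commutes with this map, so local maximality makes $\mathcal M_\eta$ invariant under the flow. Since $\Pi$ is constant on the orbits of the action, the flow on $\mathcal M_\eta$ realizes $f$ within $\varepsilon$.

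Fix such an $\eta$. Including $\gamma$ among the parameters of the center manifold, (F1) gives the same conclusion for small $\gamma$. By (F3) the manifold is asymptotically stable for \eqref{model}. On it, $b$ and $y$ stay close to $b^*$ and $y^*$ at all times, so the densities are positive.\qed

\subsection{Proof of Corollary \ref{cor}}\label{pc}
For $n\le3$ the Hill function is subcubic, and Theorem \ref{thA} applies. Let $n>3$. In any stage with $k(a)\sim Ca^n$ as $a\to0$, where $C>0$, Laplace's method gives $\zeta\tau_h\to1$ and $\zeta\tau_g\to n+1$ as $\zeta\to\infty$. By \eqref{T0},
\begin{equation}\label{asym}
T(0)\to\frac{1-n}2<-1.
\end{equation}
Thus $\Lambda>1$ for large $\zeta$, and Theorem \ref{thC} gives (ii).

For (i), choose $\zeta_I$ and $\zeta_F$ so large that $T_I(0)T_F(0)>1$. Put $b^*=\zeta_I/(c\hat\pi_I(\zeta_I))$ and $y^*=\zeta_F/(\gamma\hat\pi_F(\zeta_F))$. Choose $w_0$ and $\beta_0$ so that $y^*=b^*\hat k_I(\zeta_I)$ and $b^*=y^*\hat k_F(\zeta_F)$. This is a steady state, so $R_0>1$. By \eqref{T0}, the left side of \eqref{steady} crosses $1$ upward at $b^*$. As it runs from $R_0$ to $0$, there are at least three positive steady states.\qed

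\section{\bf Examples}\label{s7}
\begin{example}[Finite life spans]\label{ex1}
Take $A_I=A_F<\infty$, any positive constants $\Gamma,\gamma,K,P$, and any mortalities satisfying (H2) with $\int\mu_j=\infty$. Let $w=w_0a^4$ and $\beta=\beta_0a^4$. The argument of Section \ref{pc} does not use constant mortalities, so suitable $w_0,\beta_0$ give three positive steady states.

The hypotheses of \cite[Theorem 4.3]{BS} are met. In particular their condition (H6) holds: if $g>0$ almost everywhere, then $\int|g-\kappa\tau_g^{-1}\int_a^Ag|\,da=1-\kappa+o(\kappa)$ as $\kappa\downarrow0$. The control (4.2) of that paper reduces here to a constant dose, so it does not globally stabilize the model.
\end{example}

\begin{example}[Synchronized emergence]\label{ex2}
The condition $\Lambda>1$ does not require a high fecundity. Let $A_I=\infty$, let the net aquatic mortality be a constant $\mu>0$, and fix any $\zeta>0$. Then
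\[
\theta(s)=\frac{\zeta(\mu+\zeta)}{(s+\zeta)(s+\mu+\zeta)},
\]
so $\theta(i\omega)$ is not real for $\omega\ne0$. As $w$ concentrates at an age $\tau>0$,
\[
|\hat g_I(i\omega)-\theta(i\omega)|^2-|1-\theta(i\omega)|^2\longrightarrow2\Re\big(\theta(i\omega)(1-e^{i\omega\tau})\big).
\]
The limit has a simple zero at $\omega=2\pi/\tau$, so it is positive at some nearby frequency. Hence $\Lambda>1$ when the emergence window is narrow enough, while $R_0\to e^{\zeta\tau}$ for compatible fertilities. The conclusion of Theorem \ref{thC}(ii) therefore occurs with $R_0$ arbitrarily close to one. In particular, the range of offspring numbers covered by Theorem \ref{thB}(b) must depend on the life table.
\end{example}

\section{\bf Conclusion and outlook}\label{s8}
Whether a constant aquatic control leads to a predictable population depends on how sharply emergence and reproduction are timed. With constant mortalities, subcubic rates guarantee global stability whenever $R_0>1$, and the exponent cannot be raised. With general mortalities, (H5) is a sufficient condition that can be checked at the steady state.

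Several questions remain open. When $\Lambda\le1$ but neither (H4) nor (H5) holds, we have proved only local stability, and only without adult competition. The attractors in Theorem \ref{thC} have small amplitude and require long, finely structured fertility schedules, so the theorem describes what the model permits and not what is typical in the field. Finally, the methods do not cover seasonal competition coefficients or mate limitation.

\appendix
\section{\bf Proof of Lemma \ref{cubic}}\label{app}
At each step below, (F1) and (F2) carry a normally attracting copy of $\mathcal X$ to the next system. After rescaling time, the flow on it changes by an arbitrarily small amount in $C^1$.

\emph{Step 1: a polynomial system.} Embed $\mathcal X$ in $(1,2)^d$. Extend $f$ to a neighborhood with a contraction toward $\mathcal X$ strong enough to make $\mathcal X$ normally attracting. By the Weierstrass theorem in $C^1$, we may replace the extension by $x_k'=x_k\sum_{|m|\le D}W_{km}x^m$, where $m$ is a multi-index.

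\emph{Step 2: products of distinct variables.} Introduce variables $u_m>0$ for $|m|\le D$. For $m\ne0$, choose $j$ and $m'$ with $x^m=x_jx^{m'}$. Consider
\[
u_0'=Lu_0(1-u_0),\qquad u_m'=Lu_m(x_ju_{m'}-u_m),\qquad x_k'=x_k\Big(W_{k0}+\sum_{m\ne0}W_{km}u_mu_0\Big).
\]
The fast subsystem has the equilibrium $u_m=x^m$. Its Jacobian there is triangular with negative diagonal, so (F2) applies. Fix a large $L$ and rename the variables $\rho_1,\dots,\rho_{q-1}$. The system has the form
\begin{equation}\label{gate}
\rho_j'=\rho_j\Big(\ell_j-d_j\rho_j+\sum_{k<l,\ k,l\ne j}W_{jkl}\,\rho_k\rho_l\Big).
\end{equation}
For each term $W_{jkl}$, give the weight $W_{jkl}/2$ to both $\e_j+\e_k-\e_l$ and $\e_j+\e_l-\e_k$. Let $\varrho_\n$ be the total weight received by $\n$. Let $\mathcal S$ consist of the basis vectors and of the vectors with $\varrho_\n\ne0$, which we call auxiliary. This set depends only on $f$ and $\varepsilon$.

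\emph{Step 3: the cubic system.} Write $z_j=Z_{\e_j}$ and $\rho_j=|z_j|^2$. Let $R$ exceed $\sum_{j\ge1}\rho_j$ on a compact neighborhood of the manifold of Step 2. By nondegeneracy, there is $\kappa_*$ with $\Re(\kappa_*\alpha_0)=0$ and $\Re(\kappa_*\alpha')=-1$. For a small $\epsilon$ and a new large $L$, take
\[
\begin{array}{lll}
\kappa_{\e_0}=L\kappa_*,&\lambda_{\e_0}=LR,&\\[2pt]
\kappa_{\e_j}=(i+\epsilon d_j)/\alpha,&\lambda_{\e_j}=\epsilon\ell_j-\kappa_{\e_j}\alpha'R&(j\ge1),\\[2pt]
\kappa_\n=-iL\epsilon\varrho_\n/(4\alpha),\quad&\lambda_\n=-L&(\n\text{ auxiliary}).
\end{array}
\]
Where all $z_j\ne0$, the quotient by $\mathbb T^q$ has coordinates $\rho_j$ and $Z_\n e^{-i\n\cdot\arg z}$, with $\n$ auxiliary. In these coordinates the system has the form required in (F2). The fast variables are $\rho_0$ and the auxiliary modes, and
\[
\rho_0'=2L\rho_0(R-\|Z\|^2).
\]
For $\epsilon=0$, the fast subsystem has a Hurwitz equilibrium at which the auxiliary modes vanish and $\rho_0=R-\sum_{j\ge1}\rho_j>0$. It persists for small $\epsilon$. There $\|Z\|^2=R$, and for $\n=\e_j+\e_k-\e_l$,
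\[
Q_\n=2\alpha z_jz_k\bar z_l+O(\epsilon),\qquad Z_\n=-\tfrac i2\epsilon\varrho_\n z_jz_k\bar z_l+O(\epsilon^2).
\]
Up to $O(\epsilon^2)$, this mode enters only the sums in $Q_{\e_j}$, $Q_{\e_k}$ and $Q_{\e_l}$ among the basis modes, through the terms $2\alpha Z_\n z_l\bar z_k$, $2\alpha Z_\n z_l\bar z_j$ and $2\alpha z_jz_k\bar Z_\n$. It therefore contributes
\[
\epsilon\varrho_\n\rho_k\rho_l,\qquad\epsilon\varrho_\n\rho_j\rho_l,\qquad-\epsilon\varrho_\n\rho_j\rho_k
\]
to $\Re(z_j'/z_j)$, $\Re(z_k'/z_k)$ and $\Re(z_l'/z_l)$ respectively. The two weights attached to $W_{jkl}$ add up in equation $j$ and cancel in equations $k$ and $l$. The remaining terms of $\Re(z_j'/z_j)$ equal $\epsilon(\ell_j-d_j\rho_j)$. Hence the reduced field is $2\epsilon$ times the field \eqref{gate}, up to $O(\epsilon^2)$ in $C^1$.

Fix $\epsilon$ small, and then $L$ large. The quotient system has the required normally attracting copy of $\mathcal X$, whose preimage is $\mathcal X\times\mathbb T^q$. The phase velocities depend only on the quotient variables. Along the preimage, the normal rates are thus unchanged, and the bounds on tangent growth acquire at most a factor linear in time. The preimage is therefore normally attracting.\qed

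\end{document}
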